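# The Best Greedy Strategies for Chance-Constrained Submodular Problems with Variable Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance constraint bounds the probability that a solution with random weights exceeds its budget. When the elements have different dispersions, a greedy algorithm needs a *strategy* for charging expected weight against variance. Earlier work examined particular strategies for monotone submodular objectives under the Chebyshev surrogate. We ask which strategy is best. On instances with small elements, the best ratio of one greedy run is exactly $1-e^{-3/4}$, and that of $m$ runs is exactly $1-\exp(-\cos^2\frac{\pi}{4m+2})$. Explicit linear strategies attain these ratios, and no deterministic selection rules with bounded lookahead exceed them. Hence $O(\varepsilon^{-1/2})$ runs reach $1-1/e-\varepsilon$, and we prove that this many are needed even by randomized runs that share information. For arbitrary elements, Greedy+Max attains $2/5$ in one run and $1/2-O(1/m^2)$ in $m$ runs. We also show that the previously proposed strategy, which charges the marginal surrogate weight, has no constant ratio.

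## 1 Introduction

When resource consumption is random, a solution that is affordable on average may still exceed its budget too often. *Chance constraints* [3] require the probability of this event to be at most a given $\alpha$. They are commonly enforced through a surrogate, the expected weight plus a multiple of the standard deviation.

*Submodular functions* model objectives with diminishing returns. Under a deterministic knapsack constraint, the usual greedy rule selects the element with the largest gain per unit weight [7]. Combined with the best single element, this rule has ratio about $0.4294$ [1]. Augmenting every partial solution gives $1/2$ [15], and partial enumeration gives $1-1/e$ [12]. If the elements are small, one plain run already approaches $1-1/e$.

Doerr et al. [5] analyzed greedy algorithms under a chance constraint when all dispersions are equal. For normally distributed weights, where the constraint has the same form as the surrogate, Chen and Maehara [4] obtained an expected ratio arbitrarily close to $1-1/e$ by enumerating deterministic subproblems. Reductions to ordinary knapsack problems are also known for linear objectives [11, 14]; see [9] for related methods. The guarantees of greedy algorithms for general submodular costs depend on further parameters of the cost, or compare with the optimum for a reduced budget [6, 10].

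Yan, Do, Shi, Qin and Neumann [13] introduced the setting of equal expectations and variable dispersions. Their generalized greedy algorithm (GGA) and generalized greedy+Max algorithm (GGMA) divide the gain of an element by the increase in a function $h$, called the strategy. They showed that ignoring the variance fails, as does charging only the variance. With $h$ equal to the surrogate weight, they stated the ratios $(1/2-o(1))(1-1/e)$ and $1/2-o(1)$.

In this paper, we optimize over the strategy. We first show that the two ratios just quoted do not hold. We then determine the best ratio of any $m$ strategies on instances with small elements:
$$1-e^{-\rho_m},\qquad \rho_m:=\cos^2\frac{\pi}{4m+2}.$$
Thus variable uncertainties rule out $1-1/e$ for any fixed number of greedy runs. On the other hand, three runs come within $0.02$ of it, whatever the budget and the risk level, and no enumeration is needed. For the GGMA we prove guarantees on all instances. We also give one ordering of the elements that serves all budgets.

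| Number of runs $m$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| GGA, small elements (optimal) | 0.527 | 0.595 | 0.613 | 0.624 | 0.630 |
| GGMA, all instances | 0.400 | 0.447 | 0.473 | 0.489 | 0.497 |

Charging a linear combination of mean and variance is a known device [9, 14], and our two greedy lemmas adapt the arguments of [7] and [15]. Our negative results are in the spirit of bounds for priority algorithms [2], and they hide the optimum in the manner of Nemhauser and Wolsey [8]. The contributions here are the optimal choice of the combinations and the constructions showing that no other rules do better.

Sections 2–3 describe the problem and the algorithms. Sections 4–5 analyze the GGA and the GGMA, Section 6 proves the limits for all strategies, and Section 7 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Problem Definition

Let $V$ be a finite set and $f:2^V\to\mathbb R_{\ge0}$ a monotone submodular function. For any set function we write $f(v):=f(\{v\})$ and $f(v\mid S):=f(S\cup\{v\})-f(S)$.

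As in [13], the weights are independent, and the weight of $v$ is uniform on $[1-\delta_v,1+\delta_v]$ with $0\le\delta_v\le1$. The total weight $W(S)$ has expectation $|S|$ and variance $\sum_{v\in S}\delta_v^2/3$. Given $B>1$ and $0<\alpha<1$, the chance constraint is $\Pr[W(S)>B]\le\alpha$.

### 2.2 Surrogate of the Chance Constraint

Let $\kappa:=\sqrt{(1-\alpha)/\alpha}$, and define
$$Y(S):=\kappa^2\,\mathrm{Var}[W(S)],\qquad \Gamma(S):=|S|+\sqrt{Y(S)}.$$
The function $Y$ is additive, and $\Gamma$ is monotone and subadditive. By the one-sided Chebyshev inequality, $\Gamma(S)\le B$ implies the chance constraint. We call such sets *feasible*. We assume that every singleton is feasible and that $V$ is not.

All ratios refer to a best feasible set $OPT$, which we take to be nonempty. The benchmark in [13] is the deterministic optimum $OPT_d$, a best set of at most $B$ elements. No constant fraction of $f(OPT_d)$ is attainable in general, since only singletons may be feasible.

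The two benchmarks agree asymptotically when $\alpha B\to\infty$, because all sets of at most $B-\kappa\sqrt{B/3}=(1-o(1))B$ elements are feasible. In that case one may simply ignore the variance. A trade-off is needed when $\alpha=O(1/B)$, which is the range of the experiments in [13].

For $0<\varepsilon\le1/2$, an instance is **$\varepsilon$-small** if each $v\in V$ satisfies $\Gamma(v)\le\varepsilon B$ or $f(v)\le\varepsilon f(OPT)$.

## 3 Algorithms

Given a strategy $h$, the *density* of $v$ at $S$ is $f(v\mid S)/h(v\mid S)$. Ties are broken by a fixed order. Both algorithms start from $S=\emptyset$.

- The **GGA** repeatedly takes the unexamined element of largest density and adds it to $S$ if the result is feasible. It returns the better of $S$ and the best singleton.
- The **GGMA** repeatedly considers the elements $v\notin S$ for which $S\cup\{v\}$ is feasible. It records the best of these sets, and then adds the element of largest density among them. When no element fits, it returns the best recorded set.

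Using $m$ strategies means running the algorithm once with each and keeping the best output.

Fix $m\ge1$ and put
$$\omega:=\frac{\pi}{4m+2},\qquad \rho:=\rho_m=\cos^2\omega,\qquad x_j:=\frac{\sin 2j\omega}{\cos\omega},\qquad s_j:=\sin(2j-1)\omega .$$
Strategies I and II of [13] are $h(S)=\sum_{v\in S}\delta_v^2$ and $h=\Gamma$. We add three more, continuing the numbering.

- **Strategy III:** $h_j(S):=2(1-s_j)\dfrac{|S|}{B}+\dfrac{Y(S)}{B^2}$ for $j=1,\dots,m$.
- **Strategy IV:** $h(S):=|S|^2+Y(S)$.
- **Strategy V:** $h(S):=2\mu\dfrac{|S|}{B-1}+\dfrac{Y(S)}{(B-1)^2}$ for a parameter $\mu>0$.

For $m=1$, Strategy III is proportional to $E[W(S)]+\kappa^2\,\mathrm{Var}[W(S)]/B$. The analysis uses the following identities.

**Lemma 1.** *We have $0=x_0<\dots<x_m=x_{m+1}=1$. For $1\le j\le m$:*

*(a) $x_{j-1}+x_j=2s_j$ and $1-s_j^2=\rho(1-x_{j-1}x_j)$.*

*(b) $x_{j-1}+x_{j+1}=2x_j\cos2\omega$ and $x_{j-1}x_{j+1}=x_j^2-2(1-\cos2\omega)$.*

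*(c) There are $p_j,q_j>0$ with $p_j+q_j=\rho$ and $p_jx_{j-1}+q_jx_j=s_j$. Moreover, $p_1>\dots>p_m$.*

## 4 Performance of the GGA

### 4.1 Analysis of Using Strategy II

Fix $\alpha<1/4$ and let $K:=\kappa/\sqrt3>1$. The linear instance $I_1$ has an integer budget $B\ge1+K$. It contains $B$ *safe* elements of dispersion $0$ and value $1/K$, and $B$ *risky* elements of dispersion $1$ and value $1$.

**Theorem 1.** *On $I_1$, as $B\to\infty$, the GGA and the GGMA with Strategy II have ratio at most $\sqrt{3\alpha/(1-\alpha)}+o(1)$ with respect to both $OPT$ and $OPT_d$.*

*Proof.* While $S$ contains only safe elements, a safe element has density $1/K$ and a risky one has density $1/(1+K)$. Both algorithms therefore fill the budget with safe elements, and their outputs have value at most $B/K+1$. Any $\lfloor B-K\sqrt B\rfloor$ risky elements are feasible, so $f(OPT_d)\ge f(OPT)\ge(1-o(1))B$. Finally, $1/K=\sqrt{3\alpha/(1-\alpha)}$. ∎

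For every fixed $\alpha\le0.03$, this contradicts Theorems 4 and 6 of [13]. Their proofs neglect, relative to $B$, sums such as $\kappa\sum_{v\in OPT_d}\sqrt{\delta_v^2/3}$, which equals $KB$ on $I_1$. Strategy II fails because the first risky element increases $\Gamma$ far more than later ones would.

### 4.2 Analysis of Using Strategy III

The *greedy order* $v_1,v_2,\dots$ of a strategy is obtained by repeatedly adding the element of largest density, ignoring the constraint. Let $S_i:=\{v_1,\dots,v_i\}$ and $c_i:=h(v_i\mid S_{i-1})$. The set built by the GGA contains the longest feasible prefix $S_i$.

**Lemma 2.** *Let $h$ be strictly increasing, and let $D_i>0$ satisfy $D_i\ge\sum_{o\in OPT\setminus S_{i-1}}h(o\mid S_{i-1})$. Then for every $\ell$,*
$$f(S_\ell)\ge\Big(1-\exp\Big(-\sum_{i\le\ell}\frac{c_i}{D_i}\Big)\Big)f(OPT).$$

In the coordinates $x=|S|/B$ and $y=Y(S)/B^2$, the feasible region lies below the parabola $y=(1-x)^2$ and is not convex. The points $x_j$ cut the parabola into $m$ arcs. The line through the ends of each arc, scaled towards the origin by the factor $\rho$, is tangent to the parabola. The next proof uses the chord to bound the cost of $OPT$, and the tangent to bound what the algorithm spends.

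**Theorem 2.** *The GGA with the $m$ functions of Strategy III is a $(1-e^{-\rho_m}-2\varepsilon)$-approximation on $\varepsilon$-small instances. It is a $\frac12(1-e^{-\rho_m})$-approximation on all instances.*

*Proof.* Let $x:=|OPT|/B$ and choose $j\in\{1,\dots,m\}$ with $x_{j-1}\le x\le x_j$. Put $\mu:=1-s_j\in(0,1)$ and $D:=1-x_{j-1}x_j>0$. By feasibility and Lemma 1(a),
$$h_j(OPT)\le2\mu x+(1-x)^2=D+(x-x_{j-1})(x-x_j)\le D .$$

Let $0\le\gamma\le1/2$ and suppose that $\Gamma(S)\ge(1-\gamma)B$. We apply $u^2\ge2\mu u-\mu^2$ with $u=\sqrt{Y(S)}/B$, and then $\mu\le2\mu-\mu^2$. This gives
$$h_j(S)\ge2\mu(1-\gamma)-\mu^2\ge(1-2\gamma)(2\mu-\mu^2)=(1-2\gamma)\rho D,$$
where the last step uses $2\mu-\mu^2=1-s_j^2$ and Lemma 1(a).

Since $h_j$ is additive, Lemma 2 applies with $D_i=D$. Hence every prefix with $\Gamma(S_i)\ge(1-\gamma)B$ satisfies
$$f(S_i)\ge(1-e^{-(1-2\gamma)\rho})f(OPT)\ge(1-e^{-\rho}-2\gamma)f(OPT).\tag{1}$$

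Let $S_\ell$ be the longest feasible prefix and let $v:=v_{\ell+1}$. Applying (1) to $S_{\ell+1}$ with $\gamma=0$ gives
$$f(S_\ell)+f(v)\ge(1-e^{-\rho})f(OPT).$$
This proves the second claim, and also the first when $f(v)\le\varepsilon f(OPT)$. If instead $\Gamma(v)\le\varepsilon B$, then $\Gamma(S_\ell)\ge(1-\varepsilon)B$ by subadditivity, and (1) applies to $S_\ell$ with $\gamma=\varepsilon$. ∎

The proof does not use equal expectations. With $E[W(S)]$ in place of $|S|$, it holds for arbitrary positive expected weights.

### 4.3 Analysis of Using Strategy IV

Unlike Strategies I and II, Strategy III uses the budget. A constant ratio is also possible without it.

**Theorem 3.** *The greedy order of Strategy IV does not depend on $B$. For every $B$ for which the instance is $\varepsilon$-small, its longest feasible prefix is a $(1-e^{-1/2}-2\varepsilon)$-approximation.*

*Proof.* Let $k:=|OPT|$. We have $c_i=2i-1+Y(v_i)$, and Lemma 2 applies with $D_i:=(2i-1)k+(B-k)^2$. For a nonempty prefix $S_\ell$, put $u:=\sqrt{Y(S_\ell)}$ and $G:=\Gamma(S_\ell)=\ell+u$. Let
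$$H:=\sum_{i\le\ell}c_i=\ell^2+u^2,\qquad M:=\sum_{i\le\ell}(2i-1)c_i\le\tfrac43\ell^3+2\ell u^2 .$$
Then $H\ge G^2/2$, and expanding gives
$$2H^2-GM\ge(\tfrac23\ell^2+u^2)(\ell-u)^2+\tfrac13\ell^2u^2+u^4\ge0 .$$
By convexity in $k\in[0,B]$,
$$\sum_{i\le\ell}c_iD_i=kM+(B-k)^2H\le\max\{BM,B^2H\}.$$
The Cauchy–Schwarz inequality now yields
$$\sum_{i\le\ell}\frac{c_i}{D_i}\ge\frac{H^2}{\max\{BM,B^2H\}}\ge\frac12\min\Big\{\frac GB,\frac{G^2}{B^2}\Big\}.$$
This is at least $(1-2\gamma)/2$ when $G\ge(1-\gamma)B$. Thus (1) holds with $1/2$ in place of $\rho$, and the proof ends as for Theorem 2. ∎

## 5 Performance of the GGMA

We now allow arbitrary elements and use Strategy V. Let $z$ be an element of $OPT$ with the largest dispersion, and define
$$b:=B-1,\qquad \zeta:=\frac{\sqrt{Y(z)}}{b},\qquad \sigma:=\frac{\sqrt{Y(OPT)}}{b},\qquad P(u):=2\mu(1-u)+u^2-\zeta^2 .$$
Note that $0\le\zeta\le\sigma\le1$. The function $P$ bounds both the cost of $OPT\setminus\{z\}$ and the amount spent by the time $z$ stops fitting.

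**Lemma 3.** *Let $c>0$. If $P(u)\ge cP(\sigma)$ for all $u\ge\zeta$, then the GGMA with Strategy V returns a set of value at least $\frac{c}{1+c}f(OPT)$.*

**Theorem 4.** *On every instance, the GGMA with Strategy V is*

*(a) a $2/5$-approximation when run once with $\mu=2/3$;*

*(b) a $\frac12\big(1-\tan^2\frac{\pi}{4m+2}\big)$-approximation when run with $\mu=x_1^2,\dots,x_m^2$.*

*Proof.* (a) By convexity,
$$P(\sigma)\le\max\{P(\zeta),P(1)\}=\max\{\tfrac43(1-\zeta),\,1-\zeta^2\},$$
and the first term is larger only if $\zeta<1/3$. For $u\ge\zeta$,
$$P(u)-\tfrac23(1-\zeta^2)=\tfrac23(1-u)^2+\tfrac13(u^2-\zeta^2)\ge0 .$$
If $\zeta<1/3$, we also have
$$P(u)-\tfrac89(1-\zeta)=(u-\tfrac23)^2+\zeta(\tfrac89-\zeta)\ge0 .$$
Hence Lemma 3 applies with $c=2/3$.

(b) Let $c:=\cos2\omega$. The intervals $[x_{j-1}x_j,\,x_jx_{j+1}]$, $1\le j\le m$, cover $[0,1]$. Choose one that contains $\sigma$, and consider the run with $\mu=x_j^2$. By Lemma 1(b),
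$$0\ge(\sigma-x_{j-1}x_j)(\sigma-x_jx_{j+1})=(\sigma-\mu)^2-2(1-c)\mu(1-\sigma).$$
Since $P(\sigma)\ge2\mu(1-\sigma)$, every $u$ satisfies
$$P(u)\ge P(\mu)=P(\sigma)-(\sigma-\mu)^2\ge cP(\sigma).$$
Lemma 3 gives the ratio $c/(1+c)=\frac12(1-\tan^2\omega)$. ∎

## 6 Performance of Arbitrary Strategies

A **run with lookahead $L$** knows $V$, $B$, $\alpha$ and all dispersions, and has unlimited computing time. It maintains a feasible set $S$, initially empty, to which it can only add elements. It may evaluate $f(T)$ whenever $|T\setminus S|\le L$, even if $T$ is infeasible.

An algorithm with $m$ runs outputs a feasible set $T$ such that $|T\setminus S|\le L$ for the final set $S$ of some run. The runs are *separate* if they are deterministic and none sees the evaluations of another. They are *cooperating* if they may interleave, share all information and use random bits. The GGA and the GGMA with any $m$ strategies chosen independently of $f$ consist of $m$ separate runs with lookahead $1$.

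Both negative results use the following instance $I_2$, whose objective is specified later. It is given by numbers $\xi_j\in[0,1]$, one for each *type* $j$, and a large integer $N\ge L$. Put
$$B:=N^2+N+1,\quad \kappa^2:=3N^3,\quad k_j:=\lceil\xi_jN^2\rceil+N,\quad \lambda:=(1+3/N)^2,\quad \eta:=L/N .$$
Type $j$ is a set $V_j$ of $mB^2N$ elements, each with $\delta_v^2=(1-\xi_j)^2N/k_j\le1$.

Any $k_j$ elements of $V_j$ are feasible, because their surrogate weight is $k_j+(1-\xi_j)N^2\le B$. Every element has $\Gamma(v)\le1+N^{3/2}$, so $I_2$ is $\varepsilon$-small for large $N$. Also $\lambda\to1$ and $\eta\to0$ as $N\to\infty$.

The *share* of type $j$ in a set $T$ is $t_j(T):=|T\cap V_j|/k_j$. We write $t_{<j}:=\sum_{i<j}t_i$, and similarly $t_{>j}$, $t_{\le j}$ and $t_{\ge j}$. Adding $L$ elements increases the total share by at most $\eta$.

The first lemma shows that mixing types reduces the total share that fits. The second hides an optimum inside any type whose share is counted in full.

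**Lemma 4.** *Let $T$ be feasible. Let $0\le t_j\le t_j(T)/\lambda$ for all $j$, with $\sum_jt_j\le1$. Then*
$$Q(t):=\sum_jt_j\xi_j^2-\Big(\sum_jt_j\xi_j\Big)^2<1-\sum_jt_j .$$

**Lemma 5.** *Let $g$ be nonnegative, monotone and submodular, with $g(T)=t_j(T)+g(T\setminus V_j)$ for all $T$. Let $O\subseteq V_j$ with $|O|=k_j$. There is a monotone submodular $f:2^V\to[0,1]$ such that $f(O)\ge1-\eta$, and $f(T)=1-e^{-g(T)}$ whenever $|T\cap O|\le L$.*

### 6.1 Analysis of Using Separate Runs

Take the $m+1$ types $j=0,\dots,m$ with $\xi_j:=x_j$. Let $p_j,q_j$ be as in Lemma 1(c).

**Lemma 6.** *For every feasible $T$ and every $1\le j\le m$, we have $t_{<j}(T)<\lambda p_j$ or $t_{\ge j}(T)<\lambda q_j$.*

**Theorem 5.** *For all $m,L,\varepsilon$ and every algorithm with $m$ separate runs with lookahead $L$, there is an $\varepsilon$-small instance on which the output has value at most $(1-e^{-\rho_m}+\varepsilon)f(OPT)$.*

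*Proof.* We define $m+1$ objectives and show that each run succeeds on at most one of them. Let $g(T):=\sum_it_i(T)$, and for $0\le j\le m$ let
$$g_j(T):=\min\{t_{<j}(T),\,\lambda p_j+\eta\}+t_j(T)+\min\{t_{>j}(T),\,\lambda q_{j+1}+\eta\}.$$
Here and below, terms and conditions involving $t_{<0}$ or $t_{>m}$ are omitted. These functions are monotone and submodular, hence so are $1-e^{-g}$ and $1-e^{-g_j}$.

Say that a run *wins* $j$ if its final set $S$ on the objective $1-e^{-g_j}$ satisfies $g_j(S)\ge\lambda\rho+\eta$. We claim that in this case
$$t_{<j}(S)<\lambda p_j\qquad\text{and}\qquad t_{>j}(S)<\lambda q_{j+1}.\tag{2}$$
If the first inequality fails, Lemma 6 gives $t_{\ge j}(S)<\lambda q_j$. Then $g_j(S)<\lambda p_j+\eta+\lambda q_j=\lambda\rho+\eta$, a contradiction. If the second fails, Lemma 6 gives $t_{\le j}(S)<\lambda p_{j+1}$, with the same conclusion.

By (2), every set $T$ evaluated by a run that wins $j$ satisfies $g_j(T)=g(T)$. The run therefore behaves identically on the objective $1-e^{-g}$.

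Suppose that one run wins both $j$ and $j'>j$. Then it has the same final set $S$ in both cases. Using (2) for both indices and $p_{j'}\le p_{j+1}$, we get
$$g_j(S)\le g(S)\le t_{<j'}(S)+t_{>j}(S)<\lambda(p_{j'}+q_{j+1})\le\lambda\rho ,$$
a contradiction. So some index $j\in\{0,\dots,m\}$ is won by none of the $m$ runs.

The final sets of the runs on $1-e^{-g_j}$ contain at most $mB$ elements in total. Choose $O\subseteq V_j$ of size $k_j$ disjoint from them, and let $f$ be given by Lemma 5 for $g_j$ and $O$. Every set that the runs evaluate or output contains at most $L$ elements of $O$. The runs thus behave identically on $f$, and the output has value at most $1-e^{-\lambda\rho-2\eta}$. Since $O$ is feasible, $f(OPT)\ge1-\eta$. The claim follows for large $N$. ∎

By Theorems 2 and 5, the best ratio of $m$ strategies on $\varepsilon$-small instances tends to exactly $1-e^{-\rho_m}$ as $\varepsilon\to0$.

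### 6.2 Analysis of Using Cooperating Runs

The gap between this ratio and $1-1/e$ is
$$e^{-\rho}-e^{-1}\le e^{-3/4}\sin^2\omega<0.3/m^2 .$$
One might hope to close it faster by choosing each strategy from the results of earlier runs, for example by bisection. This can gain at most a constant factor.

**Theorem 6.** *For all $m,L,\varepsilon$ and every algorithm with $m$ cooperating runs with lookahead $L$, there is an $\varepsilon$-small instance on which the expected value of the output is at most $\big(1-\frac1e-\frac1{110m^2}\big)f(OPT)$.*

*Proof.* Take the $2m$ types $\xi_j:=j/(2m)$, $0\le j<2m$, and let $\tau:=1-1/(20m^2)\ge0.95$. Every $t\ge0$ with $\sum_jt_j\le1$ satisfies
$$Q(t)=\Big(1-\sum_jt_j\Big)\sum_jt_j\xi_j^2+\sum_{i<j}t_it_j(\xi_i-\xi_j)^2\ge\frac{(\sum_jt_j)^2-\sum_jt_j^2}{8m^2}\ge0 .$$
If all $t_j\le1/2$ and $\sum_jt_j=\tau$, this gives $Q(t)\ge\tau(\tau-\frac12)/(8m^2)\ge1-\tau$. By Lemma 4, every feasible $T$ therefore satisfies
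$$\sum_jt_j(T)<\lambda,\qquad \sum_j\min\{t_j(T),\lambda/2\}<\lambda\tau .\tag{3}$$
In particular, at most one type has share at least $\lambda/2$ in $T$.

Let $g(T):=\sum_i\min\{t_i(T),\lambda/2+\eta\}$. Then $g(T)<\lambda\tau+\eta$ for every feasible $T$. Let $g_j$ be obtained from $g$ by replacing its $j$-th term with $t_j(T)$.

Fix the random bits and run the algorithm on $1-e^{-g}$. At least $m$ of the $2m$ types have share below $\lambda/2$ in all $m$ final sets. For such a type $j$, the functions $g$ and $g_j$ agree on all sets that are evaluated or output. The output $T$ on $1-e^{-g_j}$ then has $g_j(T)<\lambda\tau+\eta$. For the other types, (3) gives $g_j(T)<\lambda$.

Now choose $j$ uniformly, choose a $k_j$-subset $O\subseteq V_j$ uniformly, and let $f$ be given by Lemma 5. The set $O$ meets one of the final sets obtained on $1-e^{-g_j}$ with probability at most $mBk_j/|V_j|\le1/N$. Otherwise the algorithm behaves identically on $f$. Its expected value is thus at most
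$$1-\tfrac12\big(e^{-\lambda\tau-\eta}+e^{-\lambda}\big)+\tfrac1N .$$
After averaging over the random bits, the same bound holds for some fixed pair $(j,O)$. As $N\to\infty$, it tends to
$$1-\tfrac12(e^{-\tau}+e^{-1})\le1-\frac1e-\frac1{40e\,m^2}.$$
Since $40e<110$ and $f(OPT)\ge1-\eta$, the claim follows. ∎

## 7 Conclusion

We determined the best greedy strategies for the Chebyshev surrogate with variable uncertainties and small elements. With $m$ runs, linear combinations of mean and variance give the optimal ratio $1-\exp(-\cos^2\frac{\pi}{4m+2})$. The distance to $1-1/e$ remains of order $1/m^2$ under randomization and cooperation. The positive results use only the form of $\Gamma$, so they also apply to the exact chance constraint for independent normal weights with unit means and $\alpha<1/2$.

We do not claim that the constants in Theorems 3 and 4 are optimal. It remains open to find the best strategy that does not use the budget, the best ratio of the GGMA with large elements, and the exact ratio of one randomized run.

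## A Proofs

### A.1 Proof of Lemma 1

The first claim follows from $2m\omega=\pi/2-\omega$. For (a) and (b), use
$$\sin(\phi-\theta)+\sin(\phi+\theta)=2\sin\phi\cos\theta,\qquad \sin(\phi-\theta)\sin(\phi+\theta)=\sin^2\phi-\sin^2\theta .$$
Taking $(\phi,\theta)=((2j-1)\omega,\omega)$ gives (a). Taking $(\phi,\theta)=(2j\omega,2\omega)$ gives (b), because $\sin^22\omega/\cos^2\omega=2(1-\cos2\omega)$.

For (c), let $\phi:=(2j-1)\omega$ and
$$p_j:=\tfrac\rho2(1-\tan\omega\tan\phi),\qquad q_j:=\tfrac\rho2(1+\tan\omega\tan\phi).$$
Both are positive since $\phi+\omega<\pi/2$, and $p_j$ decreases with $j$. As $x_j-x_{j-1}=2\cos\phi\tan\omega$,
$$p_jx_{j-1}+q_jx_j=\rho s_j+\tfrac12(q_j-p_j)(x_j-x_{j-1})=\rho s_j(1+\tan^2\omega)=s_j .\qquad∎$$

### A.2 Proof of Lemma 2

By monotonicity, submodularity and the choice of $v_i$,
$$f(OPT)-f(S_{i-1})\le\sum_{o\in OPT\setminus S_{i-1}}f(o\mid S_{i-1})\le\frac{D_i}{c_i}f(v_i\mid S_{i-1}).$$
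Hence $r_i:=\max\{0,f(OPT)-f(S_i)\}$ satisfies $r_i\le e^{-c_i/D_i}r_{i-1}$. Since $r_0\le f(OPT)$, the claim follows. ∎

### A.3 Proof of Lemma 3

Feasibility of $OPT$ gives $(|OPT|-1)/b\le1-\sigma$, so $h(OPT\setminus\{z\})\le P(\sigma)$. Let $T$ be the output. We may assume that $\Delta:=f(OPT)-f(T)>0$.

Let $S_i=\{v_1,\dots,v_i\}$ now denote the successive sets of the GGMA, and note that $f(T)\ge f(S_i)$. Put $u_i:=\sqrt{Y(S_i)/b^2+\zeta^2}\ge\zeta$. Call $i$ *open* if $|S_i|/b+u_i\le1$. The index $0$ is open.

If $i$ is open, every element of $OPT\setminus S_i$ fits into $S_i$, by the choice of $z$. Such an element exists because $\Delta>0$, so the algorithm makes another step. Moreover, $f(T)\ge f(S_i\cup\{z\})$, whether or not $z\in S_i$. Therefore
$$\Delta\le\sum_{o\in OPT\setminus(S_i\cup\{z\})}f(o\mid S_i)\le P(\sigma)\,\frac{f(v_{i+1}\mid S_i)}{h(v_{i+1})}.$$
In particular, $P(\sigma)>0$.

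Let $\ell$ be the first index that is not open. Multiplying by $h(v_{i+1})$ and summing over $i<\ell$ gives $\Delta\,h(S_\ell)\le P(\sigma)f(T)$. On the other hand,
$$h(S_\ell)=2\mu|S_\ell|/b+u_\ell^2-\zeta^2>P(u_\ell)\ge cP(\sigma).$$
Thus $c\Delta\le f(T)$, which is the claim. ∎

### A.4 Proof of Lemma 4

Put $X:=\sum_jt_j\xi_j$ and $Z:=\sum_jt_j(1-\xi_j)^2$. By construction, $|T|\ge\lambda N^2X$ and $Y(T)\ge\lambda N^4Z$. Hence
$$\sqrt\lambda\,N^2(X+\sqrt Z)\le\Gamma(T)\le B<\sqrt\lambda\,N^2,$$
and so $Z<(1-X)^2$. Expanding gives $Z-(1-X)^2=Q(t)-(1-\sum_jt_j)$. ∎

### A.5 Proof of Lemma 5

Let $a:=L/k_j\le\eta\le1$. Define $\psi(u):=e^{-u}$ on $[0,a]$ and $\psi(u):=e^{-a}(1+a-u)$ on $[a,1]$. This function is convex and decreasing, takes values in $[0,1]$, and satisfies $\psi(1)\le a$. Put
$$A(T):=e^{-g(T\setminus O)},\qquad C(T):=\psi(|T\cap O|/k_j),\qquad f:=1-AC .$$
For $v\notin T$,
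$$f(v\mid T)=\begin{cases}A(T)\,C(T)\,\big(1-e^{-g(v\mid T\setminus O)}\big),&v\notin O,\\[2pt] A(T)\,\big(C(T)-C(T\cup\{v\})\big),&v\in O.\end{cases}$$
Every factor is nonnegative and does not increase as $T$ grows. Hence $f$ is monotone and submodular. Also $f(O)\ge1-\psi(1)\ge1-\eta$. Finally, $g(T)=g(T\setminus O)+|T\cap O|/k_j$, so $f(T)=1-e^{-g(T)}$ when $|T\cap O|\le L$. ∎

### A.6 Proof of Lemma 6

Suppose that both inequalities fail. Then there is a vector $t$ with $0\le t_i\le t_i(T)/\lambda$, $t_{<j}=p_j$ and $t_{\ge j}=q_j$. Its sum is $\rho\le1$.

Let $z_i:=x_{j-1}$ for $i<j$ and $z_i:=x_j$ for $i\ge j$, and write $x_i=z_i+d_i$. Then $d_i(z_i-s_j)\ge0$ for all $i$.

Lemma 1(c) gives $\sum_it_iz_i=s_j$. Since $z_i^2=2s_jz_i-x_{j-1}x_j$, Lemma 1(a) gives
$$\sum_it_iz_i^2=2s_j^2-\rho x_{j-1}x_j=s_j^2+1-\rho .$$
Consequently,
$$Q(t)-(1-\rho)=2\sum_it_id_i(z_i-s_j)+\Big(\sum_it_id_i^2-\Big(\sum_it_id_i\Big)^2\Big).$$
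The first term is nonnegative. So is the second, by the Cauchy–Schwarz inequality and $\sum_it_i\le1$. This contradicts Lemma 4. ∎
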